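# How Many Links Does a Player Need? Consensus-Based Nash Equilibrium Seeking under Permanent Local Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies consensus-based Nash equilibrium (NE) seeking against a Denial-of-Service (DoS) attacker that never has to rest, but can block at most $f$ incoming and $f$ outgoing channels of each player at a time. The players use fixed balanced weights and a common gain, and simply omit missing messages. The two directions of a link can be blocked separately. We consider strongly monotone Lipschitz games with condition number at most $\chi\ge5$, with $N>f(\chi+1)$ players, under attacks of bounded switching frequency. The least node degree that permits guaranteed exponential convergence is determined up to absolute constants. On directed networks it is $\Theta(f\chi)$, independently of $N$, and a one-way ring attains this order even without a frequency bound. On undirected networks it is $\Theta(X/\ln X)$, where $X=f\chi\ln N$. If the normalized algebraic connectivity must be at least $\lambda\in[N^{-3},1/2]$, it is $\Theta(X/\ln(X/\lambda))$. Thus, for this algorithm, resilience at bounded degree requires a network that is both asymmetric and slowly mixing, and adding channels can destroy it.

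## I. Introduction

In distributed Nash equilibrium (NE) seeking, each player estimates the actions of the others from the messages of a few neighbors. An adversary who blocks some of these messages may do more than slow the players down. It also changes how much influence each player has on the common estimate, and in a game this can turn convergence into divergence.

*Literature review:* consensus and gradient play are combined in [2], [3] to seek the NE over undirected graphs. Linear convergence over switching graphs is proved in [4] when every graph is weight-balanced. Fixed unbalanced digraphs are handled by compensating with the left Perron vector [5], [6], or by assuming diagonal dominance of the game [7]. Time-varying row-stochastic iterations are studied in [8]. For Denial-of-Service (DoS) attacks, Feng and Hu [1] balance the weights of a strongly connected digraph and prove exponential convergence under bounds on attack frequency and duration. Intermittent communication is also treated in [9]. Gadjov and Pavel [10] tolerate a bounded number of faulty neighbors per player, as [11] does for optimization, by filtering messages and using a second, tamper-proof observation graph.

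The attack model of [1] acts channel by channel, but its duration condition counts the union of all attacked times. One blocked channel is therefore charged as much as a total blackout, and an attacker that always blocks something is not covered. *The objective of this work is to find how many channels per player are needed when the attacker is limited in space rather than in time.*

The contributions concern the algorithm of [1], [3] with fixed balanced weights and one common gain.

1. A polynomial-time computable index of the network determines, within an absolute factor, which condition numbers $\chi\ge5$ it tolerates under attacks of bounded frequency (Theorem 1).
2. A one-way ring of degree greater than $(4\chi+5)f$ gives global exponential convergence under every attack that blocks at most $f$ incoming and $f$ outgoing channels per player (Theorem 2). It needs no duration or frequency condition, no balance during attacks, no diagonal dominance and no secure channel. The required gain depends on $N$.
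3. Matching upper and lower bounds are proved for the degree of directed networks, of undirected networks, and of networks with prescribed algebraic connectivity (Theorem 3).

To our knowledge, these degrees have not been determined before. The closest results concern Markov chains. A controller with a small bias can strongly boost the stationary probabilities of a walk on a bounded-degree undirected graph [12], [13], and our undirected bound reflects the same effect. Fast mixing is known to protect stationary distributions in total variation [14], [15]. Games need entrywise protection, for which Theorem 3 shows that fast mixing is an obstacle at bounded degree.

Several tools are borrowed. Identity (6) is a form of Schweitzer's perturbation formula [16]. The $\ell_1$ length of electrical flows is studied in [17]. Lemma 6 adapts the entropy method for random walks [18], [19]. Absolute probability vectors are a standard device, used for games in [8].

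Section II collects preliminaries and Section III states the problem. Section IV contains the results and their proofs. Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, the all-ones vector is $1_N$, and $e_j$ is the $j$th unit vector. Write $y_+=\max\{y,0\}$. For a vector $p$, let $\operatorname{osc}p=\max_u p_u-\min_u p_u$. The *spread* of a nonzero vector $p\ge0$ is $\operatorname{osc}p/\max_u p_u$. Constants in $\Theta(\cdot)$ are absolute.

### B. Graph Theory

A channel $(u,v)$ with weight $a_{uv}>0$ means that player $u$ listens to player $v\ne u$. The Laplacian is given by $(\mathcal Lh)_u=\sum_v a_{uv}(h_u-h_v)$.

A *network* $\mathcal G$ is a strongly connected weighted digraph on $N$ nodes that is weight-balanced, that is, $1_N^T\mathcal L=0$. Every strongly connected digraph admits such weights. The network is *undirected* if $a_{uv}=a_{vu}$ for all $u,v$. Its *degree* is the least $d$ such that every node is the listener of at most $d$ channels and the sender of at most $d$ channels. Its *normalized algebraic connectivity* is
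$$\lambda(\mathcal G)=\lambda_2\big(\tfrac12(\mathcal L+\mathcal L^T)\big)/\bar a,\qquad \bar a=\max_u\sum_v a_{uv}.$$
By balance, $h^T\mathcal Lh=\frac12\sum_{u,v}a_{uv}(h_u-h_v)^2$.

For $d<N$, the *ring* $\mathcal C(N,d)$ has nodes $\mathbb Z_N$ and unit-weight channels $(u,u+m)$, $1\le m\le d$. The complete graph is $\mathcal C(N,N-1)$. Keeping only the channels with $m=1$ gives
$$h^T\mathcal Lh\ge2\sin^2(\pi/N)\|h\|^2\ge 8N^{-2}\|h\|^2\quad\text{for }h\perp1_N. \tag{1}$$

**Lemma 1.** There is an absolute constant $d_0\ge8$ with the following property. For every even $D\ge d_0$ and every $M\ge2D$, some simple $D$-regular graph on $M$ nodes has all nontrivial adjacency eigenvalues in $[-D^{2/3},D^{2/3}]$. If $P$ is its adjacency matrix divided by $D$, then
$$\operatorname{osc}p\le16\,\frac{\ln M}{\ln D}\,\|p-Pp\|_\infty\quad\text{for all }p\in\mathbb R^M. \tag{2}$$

*Proof.* With probability tending to one as $M\to\infty$, the nontrivial eigenvalues of a uniformly random $D$-regular graph have modulus at most an absolute constant times $\sqrt D$. This is proved in [20] for $D\le M^{2/3}$ and in [21] for $M^{2/3}\le D\le M/2$, and it gives the first claim.

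For (2), assume that $p$ has mean zero, and take $k=\lceil3\ln M/\ln D\rceil\le4\ln M/\ln D$. Then
$$\|P^kp\|_\infty\le D^{-k/3}\sqrt M\|p\|_\infty\le\tfrac12\|p\|_\infty,\qquad \|p-P^kp\|_\infty\le k\|p-Pp\|_\infty .$$
Hence $\operatorname{osc}p\le2\|p\|_\infty\le4k\|p-Pp\|_\infty$. ∎

## III. Problem Formulation

### A. Non-cooperative Game over Networks

Player $i$ chooses $x_i\in\mathbb R^{n_i}$ to minimize a $\mathcal C^2$ cost $J_i(x_i,x_{-i})$. Let $n=\sum_i n_i$, and let $F(x)=\operatorname{col}(\nabla_1J_1(x),\dots,\nabla_NJ_N(x))$ be the pseudo-gradient.

**Assumption 1.** For a given $\chi\ge1$, the map $F$ is $\varepsilon$-strongly monotone and $\iota$-Lipschitz, with $0<\iota\le\min\{1,\chi\varepsilon\}$.

The game then has a unique NE $x^*$, and $F(x^*)=0$. The bound $\iota\le1$ fixes the unit of time. The designer knows only upper bounds on the Lipschitz constant and on the condition number $\iota/\varepsilon$.

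### B. Malicious DoS Attack Model

**Definition 1 (Local attack).** Let $f\ge1$ be an integer. A set $\Psi$ of channels is *$f$-local* if each player is the listener of at most $f$, and the sender of at most $f$, of its channels. An *$f$-local attack* is a piecewise constant signal $\Psi(t)$ whose values are $f$-local sets.

Deleting $\Psi$ from $\mathcal G$ leaves the *jammed graph*, with Laplacian $\mathcal L^\Psi$.

**Definition 2 (Attack frequency).** Let $N_0\ge1$ and $T_f>0$. An attack has *frequency bound* $(N_0,T_f)$ if it switches at most $N_0+T/T_f$ times in every interval of length $T$.

No duration bound is imposed, so $\Psi(t)$ may be nonempty at all times.

### C. Main Objective

Player $i$ holds an estimate $\mathbf x^i\in\mathbb R^n$ of the action profile. Its $i$th block $\mathcal R_i\mathbf x^i$ is the player's actual action. The algorithm is
$$\dot{\mathbf x}^i=-\mathcal R_i^T\nabla_iJ_i(\mathbf x^i)-\kappa\sum_{j:\,(i,j)\notin\Psi(t)}a_{ij}(\mathbf x^i-\mathbf x^j). \tag{3}$$
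This is the algorithm of [1], except that surviving channels keep their weights during attacks. A player therefore need not know whether an attack is in progress elsewhere. For unit weights and $\kappa=1$ the two algorithms coincide.

**Definition 3 (Resilience).** A network is *$(f,\chi)$-resilient* if, for every $(N_0,T_f)$, some $\kappa>0$ makes $1_N\otimes x^*$ globally exponentially stable for (3), for all games satisfying Assumption 1 and all $f$-local attacks with that frequency bound.

**Problem 1.** Find the least degree of an $(f,\chi)$-resilient network on $N$ nodes.

### D. Motivating Example

Let $b=\sqrt{\chi^2-1}$ and $0<\epsilon\le1/\chi$. Take scalar actions, two players $j,k$, and the costs
$$J_j=\epsilon(\tfrac12x_j^2+bx_jx_k),\qquad J_k=\epsilon(\tfrac12x_k^2-bx_jx_k),\qquad J_i=\tfrac\epsilon2x_i^2\quad(i\ne j,k). \tag{4}$$
Assumption 1 holds with $\varepsilon=\epsilon$ and $\iota=\epsilon\chi$. Here $F(x)=\epsilon Ax$, where $A$ is the identity apart from the block $A_0=\begin{bmatrix}1&b\\-b&1\end{bmatrix}$. A small, well-timed change in the relative speed of the two players destabilizes gradient play.

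**Lemma 2.** Let $\chi\ge5$ and $r'\ge e^{8/\chi}$. Some finite product of matrices $e^{-tA_0}$ and $e^{-t\operatorname{diag}(r',1)A_0}$, with positive values of $t$, has spectral radius greater than one.

*Proof.* Let $r=e^{8/\chi}$ and $A_1=\operatorname{diag}(r,1)A_0$. This matrix is a convex combination of $A_0$ and $\operatorname{diag}(r',1)A_0$. By the Lie product formula and continuity of the spectral radius, it suffices to treat $e^{-t_0A_0}e^{-t_1A_1}$.

Put $c=(r+1)/(2\sqrt r)=\cosh(4/\chi)\le1.34$, and define $\omega>0$ by
$$\omega^2=rb^2-(r-1)^2/4=r(\chi^2-c^2).$$
Then $(A_1-\frac{r+1}2I)^2=-\omega^2I$. For $t_0=\pi/(2b)$ and $t_1=\pi/(2\omega)$ it follows that
$$e^{-t_0A_0}e^{-t_1A_1}=-\frac{e^{-t_0-(r+1)t_1/2}}{\omega}\begin{bmatrix}b&(r-1)/2\\(r-1)/2&rb\end{bmatrix}.$$
This matrix is symmetric, and $rb/\omega\ge\sqrt r$. The logarithm of its spectral radius is therefore at least
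$$\frac4\chi-\frac\pi{2b}-\frac{\pi c}{2\sqrt{\chi^2-c^2}}\ge\frac1\chi\Big(4-\frac\pi2(1.03+1.40)\Big)>0.\qquad∎$$

## IV. Attack-Resilient Networks for Distributed NE Seeking

### A. A Vulnerability Index

A *stationary vector* of $\Psi$ is a probability vector $p$ with $p^T\mathcal L^\Psi=0$. Equivalently, the flow that sends $p_ua_{uv}$ from $u$ to $v$ on each surviving channel is conserved at every node. Let $s_f$ be the largest spread of a stationary vector of an $f$-local set.

If a jammed graph is not strongly connected, some proper subset of players listens to nobody outside it. That subset supports a stationary vector of spread one. Hence $s_f<1$ implies that all jammed graphs are strongly connected.

The range of $\mathcal L$ is $1_N^\perp$, so $\mathcal Lh^{jk}=e_j-e_k$ has a solution, unique up to a constant. Define
$$\sigma_f=\max_{j,k}\ \max_{\Psi\ f\text{-local}}\ \sum_{(u,v)\in\Psi}a_{uv}\big(h^{jk}_u-h^{jk}_v\big).$$
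The inner maximum is a maximum-weight degree-constrained bipartite matching problem, so $\sigma_f$ is computable in polynomial time.

**Lemma 3.** One has $\sigma_f/(1+\sigma_f)\le s_f\le\sigma_f$. If the degree is $d\ge f$, then for $h=h^{jk}$ with $j\ne k$,
$$\sigma_f\ge\frac fd\sum_{u,v}a_{uv}(h_u-h_v)_+=\frac f{2d}\sum_{u,v}a_{uv}|h_u-h_v|\ge\frac fd. \tag{5}$$

*Proof.* If $p$ is stationary for $\Psi$, then
$$p_j-p_k=p^T(\mathcal L-\mathcal L^\Psi)h=\sum_{(u,v)\in\Psi}p_ua_{uv}(h_u-h_v). \tag{6}$$
Subsets of $f$-local sets are $f$-local. Discarding the negative terms therefore gives $p_j-p_k\le\sigma_f\max p$, so $s_f\le\sigma_f$. For a maximizing triple $(j,k,\Psi)$ no term is negative, and (6) gives $\operatorname{osc}p\ge\sigma_f\min p$. This is the lower bound on $s_f$.

View the channels as edges of a bipartite graph between listeners and senders. By König's edge-coloring theorem they split into $d$ matchings, and any $f$ of these form an $f$-local set. Choose the $f$ heaviest for the weights $a_{uv}(h_u-h_v)_+$ and discard the channels of zero weight. This proves the first inequality in (5). The equality follows from $1_N^T\mathcal Lh=0$, and the last inequality from $(\mathcal Lh)_j=1$. ∎

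### B. Stability Analysis with an Exponential Convergence Rate

Shift $x^*$ to zero, use $\kappa t$ as the time variable, and divide $F$ by $\iota$. Then (3) becomes
$$\dot{\mathbf x}^i=-\sum_j\mathcal L^{\Psi(t)}_{ij}\mathbf x^j-\gamma\mathcal R_i^T\mathcal R_iF(\mathbf x^i),\qquad \gamma=\iota/\kappa\le1/\kappa, \tag{7}$$
where $F$ is now $1$-Lipschitz and $1/\chi$-strongly monotone.

Suppose that all jammed graphs are strongly connected. Let $\Phi$ be the transition matrix of $\dot y=-\mathcal L^{\Psi(t)}y$, which is row-stochastic. Entrywise,
$$\Phi(t+1,t)\ge e^{-\bar a}\Big(I+\int_t^{t+1}\mathcal A(t')\,dt'\Big),$$
where $\mathcal A(t')$ is the surviving adjacency matrix. There are finitely many jammed graphs, so one of them is active for a fixed fraction of each unit interval. Consequently, a product of $N-1$ such matrices has all entries bounded below by a positive constant.

It follows that, as $T\to\infty$, the rows of $\Phi(t+T,t)$ converge to a common probability vector $p(t)^T$. The error is at most $Ce^{-\nu T}$, where $C,\nu>0$ do not depend on the attack. This *absolute probability vector* satisfies
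$$p(t)^T=p(t+T)^T\Phi(t+T,t),\qquad \dot p^T=p^T\mathcal L^{\Psi(t)}. \tag{8}$$

**Lemma 4.** Suppose that all jammed graphs are strongly connected, and let $0\le s<2/(\chi+1)$. For every sufficiently large $H$ there is $\gamma_0>0$ with the following property. If $\gamma\le\gamma_0$ and the average of $p(t)$ over each interval of length $H$ has spread at most $s$, then (7) is globally exponentially stable.

*Proof.* Take $H$ so large that $\Phi(t+H,t)$ at least halves the diameter of any $N$ points. Define
$$z=\sum_ip_i\mathbf x^i,\qquad Z=\|z\|,\qquad W=\max_{i,j}\|\mathbf x^i-\mathbf x^j\|.$$
By (8), $\dot z=-\gamma\sum_ip_i\mathcal R_i^T\mathcal R_iF(\mathbf x^i)$. Let $g=\gamma H\le1/2$. Below, $z,Z,W$ are the values at the start of an interval of length $H$, and a superscript $+$ marks its end.

By variation of constants and Grönwall's inequality, $\|\mathbf x^i\|\le2(Z+W)$ on the interval. Hence each $\mathbf x^i$ stays within $2g(Z+W)$ of the solution with $\gamma=0$, which itself stays within $W$ of $z$. Therefore
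$$W^+\le\tfrac12W+4g(Z+W),\qquad \|z^+-z+g\Pi F(z)\|\le gW+2g^2(Z+W).$$
Here $\Pi=\operatorname{diag}(\bar p_iI_{n_i})$, and $\bar p$ is the average of $p$ over the interval.

Let $m=\max_i\bar p_i\ge1/N$. The bound on the spread gives $\|\Pi-(1-s/2)mI\|\le sm/2$, so
$$z^T\Pi F(z)\ge\alpha Z^2,\qquad \alpha=\frac1{2N}\Big(\frac{2-s}\chi-s\Big)>0.$$
Thus $\|z-g\Pi F(z)\|^2\le(1-2\alpha g+g^2)Z^2$, and $Z^+\le(1-\alpha g+3g^2)Z+2gW$. For $V=Z+8gW$ and $g\le\alpha/70$ we obtain
$$V^+\le(1-\alpha g+35g^2)Z+(\tfrac34+4g)\,8gW\le(1-\alpha g/2)V .$$
This proves the lemma. In the original time the decay rate is at least $\alpha\iota/2$. ∎

**Theorem 1.** Let $\mathcal G$ be a network.

1. If $s_f<2/(\chi+1)$, and in particular if $\sigma_f<2/(\chi+1)$, then $\mathcal G$ is $(f,\chi)$-resilient. For each frequency bound, every sufficiently large $\kappa$ works.
2. If $\chi\ge5$ and $\sigma_f\ge20/\chi$, then $\mathcal G$ is not $(f,\chi)$-resilient. Suppose in addition that all jammed graphs are strongly connected. Then, for every $\kappa$ and every frequency bound, some game (4) and some periodic $f$-local attack obeying the bound give an exponentially growing solution.

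*Proof.* **Step i): sufficiency.** Fix $s$ with $s_f<s<2/(\chi+1)$. All jammed graphs are strongly connected because $s_f<1$. If the attack is constant on $[t,t+T]$, then (8) puts $p(t)$ within $Ce^{-\nu T}$ of the corresponding stationary vector.

If $\kappa\ge H/T_f$, an interval of rescaled length $H$ contains at most $N_0+1$ switches. The average of $p$ over it is then within $C(N_0+2)/(\nu H)$ of a convex combination of stationary vectors. Such a combination has spread at most $s_f$, because this condition consists of the linear inequalities $p_k\ge(1-s_f)p_j$. For large $H$, the average therefore has spread at most $s$. Lemma 4 now applies for all large $\kappa$.

**Step ii): disconnection.** Suppose that some jammed graph is not strongly connected, and let the attacker keep it forever. Some proper subset of players then listens to nobody outside it. If they start with a common wrong estimate of an outsider's equilibrium action, they keep it. So $\mathcal G$ is not resilient.

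**Step iii): divergence.** Now let all jammed graphs be strongly connected, and let $\sigma_f\ge20/\chi$ with $\chi\ge5$. By Lemma 3, some $f$-local set $\Psi^*$ has a stationary vector with
$$p_j/p_k\ge1+20/\chi\ge e^{8/\chi}$$
for some $j,k$. The last inequality follows from convexity and $e^{8/5}<5$.

Use game (4) with these $j,k$. Then (3) reads
$$\dot{\mathbf x}=-(\kappa\mathcal L^{\Psi(t)}\otimes I+\epsilon\mathcal B)\mathbf x,\qquad \mathcal B=\operatorname{diag}(e_1e_1^TA,\dots,e_Ne_N^TA).$$
For a fixed $\Psi$ with stationary vector $p$, zero is a simple eigenvalue of $\mathcal L^\Psi$ and the other eigenvalues have positive real parts. Tikhonov's theorem [22, Ch. 11], with slow variable $(p^T\otimes I)\mathbf x$, gives for each $t>0$
$$\lim_{\epsilon\to0}\exp\Big(-\frac t\epsilon\big(\kappa\mathcal L^\Psi\otimes I+\epsilon\mathcal B\big)\Big)=(1_Np^T)\otimes e^{-t\operatorname{diag}(p)A}. \tag{9}$$

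The empty set has the uniform stationary vector. Alternate between $\emptyset$ and $\Psi^*$, with phases of lengths $t_1/\epsilon,\dots,t_m/\epsilon$. In the product of the limits (9), the first Kronecker factor is stochastic and so has spectral radius one. By Lemma 2, the $t_i$ can be chosen so that the second factor has spectral radius greater than one.

For small $\epsilon$, the true transition matrix over the $m$ phases therefore has spectral radius greater than one, and every phase lasts longer than $T_f$. Repeating the phases periodically completes the proof. ∎

**Remark 1.** In Step iii) the actual actions are unbounded too. Indeed, every estimate of $x_i$ stays in the convex hull of the initial estimates and the past values of $x_i$.

### C. Resilience of One-Way Rings

On a ring, a conserved flow crosses every gap between consecutive nodes at the same rate. This prevents local distortions from accumulating.

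**Lemma 5.** Let $p\in\mathbb R^\ell$, and let $q_{uv}\ge0$ be given on the channels of $\mathcal C(\ell,d)$, with $\sum_vq_{uv}\le b_1$ and $\sum_uq_{uv}\le b_2$. Suppose that the flow $p_u-q_{uv}$ has net outflow $o_v$ at node $v$, where $|o_v|\le\beta$. Then
$$\operatorname{osc}p\le\frac{4b_1+2b_2}d+\frac{6\ell\beta}{d^2}.$$

*Proof.* Say that $(u,u+m)$ *crosses gap* $v$ if $v\in\{u+1,\dots,u+m\}$. Let $\phi_v$ be the total flow crossing gap $v$, and let $\psi_v$ be the sum of $q$ over the same channels. Then $\phi_{v+1}-\phi_v=o_v$, so $\operatorname{osc}\phi\le\ell\beta$. Also $0\le\psi_v\le db_1$, and
$$\phi_v+\psi_v=\sum_{m=1}^d(d+1-m)p_{v-m}.$$
Combining this with the definition of $o_v$ gives
$$dp_v=\frac{\phi_v+\psi_v}{d+1}+\sum_{m=1}^d\frac{m\,p_{v-m}}{d+1}+\sum_wq_{vw}-\sum_uq_{uv}+o_v .$$
The coefficients $m/(d+1)$ sum to $d/2$. Taking oscillations over $v$ yields
$$d\operatorname{osc}p\le\ell\beta/d+b_1+\tfrac d2\operatorname{osc}p+b_1+b_2+2\beta .$$
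The claim follows because $\ell>d$. ∎

**Theorem 2.** Let $\chi\ge1$ and $d<N$.

1. If $d>3f(\chi+1)$, then $\mathcal C(N,d)$ is $(f,\chi)$-resilient.
2. If $d>(4\chi+5)f$, there is $\kappa_0=\kappa_0(N,d,f,\chi)$ such that (3) on $\mathcal C(N,d)$ is globally exponentially stable for all $\kappa\ge\kappa_0$, all games satisfying Assumption 1, and all $f$-local attacks, with no frequency bound.

*Proof.* **Step i).** For a stationary vector $p$ of $\Psi$, put $q_{uv}=p_u$ on $\Psi$ and $q_{uv}=0$ elsewhere. Lemma 5 with $b_1=b_2=f\max p$ and $\beta=0$ gives
$$s_f\le6f/d. \tag{10}$$
Part 1 follows from Theorem 1.

**Step ii).** In part 2, (10) shows that all jammed graphs are strongly connected, so $p(t)$ in (8) is defined. Let a bar denote the average over an interval of length $H$. Let $q_{uv}$ be the average of $p_u(t)\mathbb 1[(u,v)\in\Psi(t)]$.

By (8), the net outflow of $\bar p_u-q_{uv}$ at $v$ is the average of $\dot p_v$. So we may take $\beta=1/H$. Clearly we may also take $b_1=f\max\bar p$.

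For $b_2$, note that $\sum_uq_{uv}\le f\bar\mu_v$, where $\mu_v(t)=\max_{1\le m\le d}p_{v-m}(t)$. Every player still listens to at least $d-f$ others. Applying (8) at a maximizing index gives, almost everywhere,
$$-\dot\mu_v\le\sum_{m=2}^{2d}p_{v-m}-(d-f)\mu_v .$$
Averaging yields $\bar\mu_v\le(2d\max\bar p+1/H)/(d-f)$.

Since $\max\bar p\ge1/N$, Lemma 5 bounds the spread of $\bar p$ by $8f/(d-f)+O(1/H)$, uniformly over attacks and intervals. The hypothesis says that $8f/(d-f)<2/(\chi+1)$. Lemma 4 with a large $H$ completes the proof. ∎

### D. The Minimum Degree

The next lemma shows that every sparse network with good connectivity is vulnerable, whatever its weights and orientation.

**Lemma 6.** Let $N\ge7$ and $0<\lambda\le1/2$. If $\mathcal G$ has degree $d\ge f$ and $\lambda(\mathcal G)\ge\lambda$, then, for an absolute constant $c_0>0$,
$$\sigma_f\ge c_0\,\frac fd\,\frac{\ln N}{\ln(d\tau)},\qquad \tau=\frac{\ln N}\lambda .$$

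*Proof.* Scaling all weights leaves $\sigma_f$ unchanged, so assume $\bar a=1$. Let $E=1_N1_N^T/N$, and define
$$K=\int_0^\infty(e^{-t\mathcal L}-E)\,dt,\qquad Q=(I+\tau\mathcal L)^{-1}=\int_0^\infty e^{-t}e^{-t\tau\mathcal L}\,dt .$$
Then $K\mathcal L=\mathcal LK=I-E$ and $K1_N=0$. The matrix $Q$ is doubly stochastic with positive entries. Write $K_u,Q_u$ for the rows.

**Step i): neighboring rows of $Q$ are close.** We may take $h^{jk}=K(e_j-e_k)$, whose average over $k$ is $Ke_j$. By (5) and the triangle inequality,
$$\sum_{u,v}a_{uv}|K_{uj}-K_{vj}|\le\Gamma:=2d\sigma_f/f\quad\text{for every }j.$$
Since $\tau(Q-E)=K(I-Q)$, we have $\tau\|Q_u-Q_v\|_1\le2\|K_u-K_v\|_1$. Hence
$$\frac\tau N\sum_{u,v}a_{uv}\|Q_u-Q_v\|_1\le2\Gamma. \tag{11}$$

**Step ii): an upper bound on entropy.** Let $\mathcal H=-\frac1N\sum_{u,j}Q_{uj}\ln Q_{uj}$. The column $\rho=Qe_j$ solves $\rho+\tau\mathcal L\rho=e_j$. Since $\tau\ge1$, this equation gives $\rho_j\ge1/(1+\tau)$, and $\rho_v/\rho_u\le2/a_{uv}$ on every channel. Multiplying its $u$th row by $\ln\rho_u$, summing, and using balance gives
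$$-\sum_u\rho_u\ln\rho_u=-\ln\rho_j+\tau\sum_{u,v}a_{uv}\Big(\rho_v\ln\frac{\rho_v}{\rho_u}-\rho_v+\rho_u\Big).$$
For $y>0$ one has $y\ln y-y+1\le|y-1|\max\{1,\ln y\}$. The bracket is therefore at most $|\rho_u-\rho_v|\ln(e/a_{uv})$. Averaging over $j$,
$$\mathcal H\le\ln(1+\tau)+\frac\tau N\sum_{u,v}a_{uv}\ln(e/a_{uv})\,\|Q_u-Q_v\|_1 .$$

Put $\theta=(d\tau)^{-2}$. For channels with $a_{uv}\ge\theta$, use (11). There are at most $Nd$ other channels, and $a\ln(e/a)$ increases on $(0,1]$, so they contribute at most $2d\tau\theta\ln(e/\theta)\le3$. Thus
$$\mathcal H\le\ln(1+\tau)+3+2\Gamma\big(1+2\ln(d\tau)\big). \tag{12}$$

**Step iii): a lower bound on entropy.** On $1_N^\perp$, the norm of $e^{-t\mathcal L}$ is at most $e^{-\lambda t}$. For $t\ge\tau$, all entries of $e^{-t\mathcal L}$ are therefore at most $2/N$, and each row has entropy at least $\ln(N/2)$. These times have total weight $e^{-1}$ in the integral for $Q$. Concavity of entropy gives $\mathcal H\ge e^{-1}\ln(N/2)$.

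Finally, $\Gamma\ge2$ by (5), and $\ln(d\tau)\ge1$. So (12) bounds $\ln N$ by an absolute constant times $\Gamma\ln(d\tau)$. ∎

**Theorem 3.** Let $f\ge1$, $\chi\ge5$, $N>f(\chi+1)$ and $X=f\chi\ln N$. The least degree of an $(f,\chi)$-resilient network on $N$ nodes is

- **(a)** between $f\chi/20$ and $3f(\chi+1)+1$, among all networks;
- **(b)** $\Theta(X/\ln X)$, among undirected networks;
- **(c)** $\Theta\big(X/\ln(X/\lambda)\big)$, among networks with $\lambda(\mathcal G)\ge\lambda$, for every $\lambda\in[N^{-3},1/2]$.

*Proof.* Note that $N\ge7$ and $9<X\le N^2$. In (c), put $Y=\ln(X/\lambda)$, so that $1\le Y\le5\ln N$.

**Step i): lower bounds.** Let a resilient network have degree $d$. Then $d>f$, since otherwise all channels could be blocked. Theorem 1 gives $\sigma_f<20/\chi$. With (5), this proves $d>f\chi/20$.

Suppose the network is undirected, with diameter $\Delta$. Choose $j,k$ at distance $\Delta$ and let $h=h^{jk}$. For each ball $U$ about $j$ of radius $0,\dots,\Delta-1$, symmetry of the weights gives
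$$\sum_{u\in U,\ v\notin U}a_{uv}(h_u-h_v)=\sum_{u\in U}(\mathcal Lh)_u=1 .$$
These $\Delta$ sets of channels are disjoint, so (5) yields
$$\sigma_f\ge f\Delta/d. \tag{13}$$
Since $N\le(d+1)^\Delta$, we get $d\ln(d+1)>X/20$. Either $d\ge X$, or $\ln(d+1)\le2\ln X$. In both cases $d\ge X/(40\ln X)$.

If instead $\lambda(\mathcal G)\ge\lambda$, Lemma 6 gives $d\ln(d\tau)\ge c_0X/20$. Either $d\ge X$, or $\ln(d\tau)\le2Y$. In both cases $d$ is at least an absolute constant times $X/Y$.

**Step ii): upper bound in (a).** For the complete graph, $h^{jk}=(e_j-e_k)/N$. Hence $\sigma_f\le2f/N<2/(\chi+1)$, and this graph is resilient. Together with Theorem 2, this shows that $\mathcal C(N,d_a)$ is resilient for
$$d_a=\min\{N-1,\lfloor3f(\chi+1)\rfloor+1\}\le4f\chi .$$

**Step iii): upper bound in (b).** Let $C_1$ be a large absolute constant, and let $d$ be the least even integer not below $C_1X/\ln X$. If $d>N/2$, use the complete graph. Otherwise use the $d$-regular graph of Lemma 1 on $N$ nodes, with unit weights.

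For a stationary vector $p$, the blocked outflow and the blocked inflow at each node both lie in $[0,f\max p]$. Hence $\|p-Pp\|_\infty\le f\max p/d$. Since $d\ge\sqrt X$, (2) gives
$$s_f\le\frac{16f\ln N}{d\ln d}\le\frac{32}{C_1\chi}<\frac2{\chi+1}.$$
So the network is resilient. Both networks in this step have $\lambda(\mathcal G)\ge1/2$.

**Step iv): the construction for (c).** Now let $d$ be the least even integer not below $C_1X/Y$, and let $\ell=\lfloor\lambda^{-1/7}\rfloor$. Since $X/Y\ge f\chi/5$, a large $C_1$ ensures $d\ge\max\{d_0,d_a\}$.

If $\ell\le d$, then $Y\le\ln X+7\ln(d+1)=O(\ln X)$, and the network of Step iii) suffices. If $\ell>d$ and $N<2d\ell^2$, the network of Step ii) suffices, because (1) gives $\lambda(\mathcal G)\ge8/(dN^2)\ge\ell^{-7}\ge\lambda$.

It remains to treat $\ell>d$ and $N\ge2d\ell^2$. Put $M=\lfloor N/\ell\rfloor$ and $D=d\ell$, so that $M\ge2D$. Build the network as follows.

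- Split the players into $M$ groups with sizes in $[\ell,2\ell]$, and make each group a ring of degree $d$.
- Place the $D$-regular graph of Lemma 1 on the set of groups.
- In each group choose $\ell$ players, and assign $d$ of the group's $D$ edges to each of them.
- Realize each edge by two opposite channels of weight $1/\ell$ between the assigned players. Call these channels *shortcuts*.

The result is strongly connected and balanced, with degree at most $2d$ and $\bar a\le2d$.

**Step v): its resilience.** Scale a stationary vector so that $\max p=1$. The net shortcut flow at a node has modulus at most $d/\ell$. Lemma 5, with ring length at most $2\ell$, bounds the oscillation of $p$ within each group by $6f/d+12/d\le18f/d$.

Let $\hat p_g$ be the maximum of $p$ on group $g$. At most $f\ell=Df/d$ shortcuts leaving $g$ are blocked, and the same holds for those entering $g$. After multiplication by $\ell$, the surviving shortcut flow out of $g$ therefore lies in $D\hat p_g-[0,19Df/d]$. The flow into $g$ lies in $D(P\hat p)_g-[0,19Df/d]$. The two flows are equal, so $\|\hat p-P\hat p\|_\infty\le19f/d$. By (2),
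$$s_f\le\frac{18f}d+\frac{304f\ln M}{d\ln D}\le\frac{322f\ln N}{d\ln D}.$$

We have $\ln(1/\lambda)\le7\ln(\ell+1)\le7\ln D$. Also $\ln X\le\ln d+\ln Y\le\ln D+Y/2$. Hence $Y\le16\ln D$, and
$$s_f\le\frac{5152}{C_1\chi}<\frac2{\chi+1}$$
for large $C_1$. Theorem 1 gives resilience.

**Step vi): its connectivity.** Given $h\in\mathbb R^N$, let $\mathcal D=h^T\mathcal Lh$. Let $m_g$ be the mean of $h$ on group $g$, let $\bar m$ be the mean of the $m_g$, and put $w_u=h_u-m_g$ for $u\in g$. Applying (1) to each ring gives $\|w\|^2\le\ell^2\mathcal D/2$.

The sum of $(h_u-h_v)^2$ over the pairs joined by shortcuts is at most $\ell\mathcal D$. The graph on the groups has Laplacian gap at least $D/2$. Therefore
$$\frac D2\sum_g(m_g-\bar m)^2\le\sum_{\text{edges }\{g,g'\}}(m_g-m_{g'})^2\le3\big(\ell\mathcal D+d\|w\|^2\big)\le3d\ell^2\mathcal D .$$
It follows that
$$\sum_u(h_u-\bar m)^2\le\|w\|^2+2\ell\sum_g(m_g-\bar m)^2\le13\ell^2\mathcal D .$$
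Thus $\lambda(\mathcal G)\ge1/(26d\ell^2)\ge\ell^{-7}\ge\lambda$. ∎

**Remark 2.** The lower bounds cover all balanced weights and all gains $\kappa$, but they are bounds for algorithm (3). They do not apply to protocols with time stamps, player-dependent gradient gains, or flags that restore balance by switching off reverse channels. The results also complement [1], which allows occasional total blackouts. Those are excluded here.

## V. Examples

Both examples follow from the theorems and need no simulation.

**Example 1 (Adding channels can destroy resilience).** Let $f=1$ and $\chi=5$. By Theorem 2, $\mathcal C(N,19)$ is resilient for every $N\ge20$.

Take $N\ge6000$ and add the reverse of every channel, with unit weight. The new network contains the ring, so by (10) it remains strongly connected under every $1$-local attack. Its degree is $38$ and its diameter is at least $3000/19>152$. By (13), $\sigma_1\ge4=20/\chi$. Theorem 1 now gives, for every $\kappa$, a quadratic game and an arbitrarily slow periodic attack under which the algorithm diverges. Plain consensus still converges on this network under the same attack.

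**Example 2 (The price of fast mixing).** Fix $f$ and $\chi\ge5$, and let $N\to\infty$. Theorem 3 gives the following orders.

| Requirement on the network | Order of the least degree |
|---|---|
| none | $f\chi$ |
| $\lambda(\mathcal G)\ge N^{-\alpha}$, fixed $0<\alpha\le3$ | $f\chi/\alpha$ |
| $\lambda(\mathcal G)\ge e^{-\sqrt{\ln N}}$ | $f\chi\sqrt{\ln N}$ |
| $\lambda(\mathcal G)\ge1/2$ | $f\chi\ln N/\ln\ln N$ |
| undirected | $f\chi\ln N/\ln\ln N$ |

A large algebraic connectivity lowers the gain required in [1]. Against a permanent local attacker, it has to be paid for with more channels.

## VI. Conclusion

For consensus-based gradient play with fixed balanced weights and $\chi\ge5$, the degree needed to withstand permanent $f$-local jamming of bounded frequency has been determined up to absolute constants. One-way rings need a degree independent of the number of players, whereas undirected and rapidly mixing networks need a growing one. Open questions include the sharp constants, lower bounds for $\chi<5$, and the least gain that a resilient network requires.
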